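# LIMIT LAWS AND SPECTRAL COLLAPSE OF RESCALED SAMPLE CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask which distributions can occur, in probability, as the limiting spectral distribution of the rescaled sample correlation matrix $R^{-1}\widehat R_n$. The data have an independent component structure with finite fourth moment, and the dimension is proportional to the sample size $n$. Among populations with $n^2\lambda_{\min}(R)\to\infty$, the possible limits are exactly the generalized Marčenko–Pastur laws whose generating distribution is invariant under $x\mapsto1/x$. The exponent 2 is sharp. Without a restriction on $R$, all but a vanishing fraction of the eigenvalues can tend to zero, however small the positive limiting ratio of dimension to sample size. This collapse requires $\|R\|\to\infty$ and superpolynomial decay of $\lambda_{\min}(R)$, and neither requirement can be strengthened to any prescribed rate. The opposite degeneration is impossible for Gaussian data: for every $R$, the expected fraction of eigenvalues in a fixed bounded interval stays bounded away from zero.

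*Key words and phrases:* Inner function, limiting spectral distribution, near collinearity, random matrix theory, rescaled sample correlation matrix.

## 1. Introduction

A natural way to compare a sample with its population is to multiply the sample matrix by the inverse of the population matrix. Suppose that $y_1,\dots,y_n\in\mathbb R^p$ have nonsingular covariance matrix $\Sigma$ and correlation matrix $R$, and put
$$
S_n=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^T,\qquad 
\widehat R_n=[\operatorname{diag}S_n]^{-1/2}S_n[\operatorname{diag}S_n]^{-1/2}.
$$
For Gaussian data, the eigenvalues of $\Sigma^{-1}S_n$ follow the Marčenko–Pastur (M–P) law asymptotically, whatever $\Sigma$ is. Each sample variance has relative error of order $n^{-1/2}$, so one might expect the same of $R^{-1}\widehat R_n$. We determine how much of this expectation survives when $R$ is nearly singular.

### 1.1. Existing literature

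Jiang (2004) proved the M–P law for $\widehat R_n$ when $R=I$. El Karoui (2009) and Heiny (2022) showed that, when $\|R\|$ is bounded, estimating the variances does not change the *limiting spectral distribution* (LSD). Zhou and Yin (2026) studied the effect of standardization on fluctuations when $R$ has diverging spikes. These works concern $\widehat R_n$ itself, where no factor $R^{-1}$ magnifies the errors in the variances.

Yin, Li, Tian and Zheng (2022) studied $R^{-1}\widehat R_n$. Their Theorem 1 states that the LSD is the M–P law, with no condition on the spectrum of $R$. They also give a central limit theorem under further conditions on $R$, which we do not examine. Chen, Zheng and Zou (2024) found the LSD of $\widehat R_nM$ when $R$, $M$ and $M^{-1}$ have bounded norms. For $M=R^{-1}$, this gives the M–P law for well-conditioned populations. We know of no published description of the other possible limits.

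### 1.2. Our contributions

Theorem 1 of Yin et al. (2022) does need a condition on $R$; see Example 1. Our main concern is what replaces it. Under the assumptions of Section 2, we prove the following.

(I) For arbitrary $R$, every LSD is a generalized M–P law $F^{\rho,H}$.

(II) Under $n^2\lambda_{\min}(R)\to\infty$, the attainable $H$ are exactly the laws invariant under $x\mapsto1/x$. This classification fails when $\lambda_{\min}(R)\asymp n^{-2}$.

(III) The LSD can be the point mass at zero. We find the sharp requirements on the extreme eigenvalues of $R$ for this to be possible.

(IV) For Gaussian data, no choice of $R$ sends the whole spectrum to infinity.

Sections 2 and 3 state these results. Section 4 gives two statistical consequences, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2. Limiting Spectral Distributions

We use three assumptions throughout. They are implied by those of Theorem 1 of Yin et al. (2022).

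**Assumption 1.** *We have $y_i=\mathrm Ey_1+[\operatorname{diag}\Sigma]^{1/2}R^{1/2}x_i$, where $R=R_n$ is a nonrandom, nonsingular correlation matrix.*

**Assumption 2.** *The entries of $x_1,\dots,x_n$ are i.i.d. from a fixed real distribution with mean $0$, variance $1$ and fourth moment $3+\beta<\infty$.*

**Assumption 3.** *$p/n\to\rho\in(0,\infty)$.*

A *law* is a probability measure on $[0,\infty)$. Let $F_n$ be the *empirical spectral distribution* (ESD) of $R^{-1}\widehat R_n$. We call $F$ the LSD if it is a nonrandom law and $F_n\to F$ weakly in probability.

For a law $H$, let $F^{\rho,H}$ be the LSD of sample covariance matrices whose population ESDs tend to $H$ (Silverstein (1995)). The Stieltjes transform $\underline s$ of $(1-\rho)\delta_0+\rho F^{\rho,H}$ satisfies
$$
z=-\frac1{\underline s(z)}+\rho\int\frac{t\,dH(t)}{1+t\underline s(z)},\qquad \operatorname{Im}z>0. \tag{2.1}
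$$
The M–P law corresponds to $H=\delta_1$.

Let $W$ be the sample covariance matrix of the $x_i$, and set
$$
D=\operatorname{diag}(R^{1/2}WR^{1/2}),\qquad A=R^{-1/2}D^{-1/2}R^{1/2}.
$$
Then $R^{-1/2}\widehat R_nR^{-1/2}=AWA^T$. Write $H_n$ for the ESD of $AA^T$. Although $A$ is a function of $W$, the two behave in the limit as if they were independent.

**Theorem 1.** *Under Assumptions 1–3, the LSD exists if and only if $H_n$ converges weakly in probability to a nonrandom law $H$. The LSD is then $F^{\rho,H}$, and it determines $H$.*

Call $H$ *reciprocal* if it is carried by $(0,\infty)$ and is invariant under $x\mapsto1/x$.

**Theorem 2.** *Under Assumptions 1–3, the following hold.*

(i) *If $n\lambda_{\min}(R_n)\to\infty$, the LSD is the M–P law.*

(ii) *If $n^2\lambda_{\min}(R_n)\to\infty$ and the LSD exists, it equals $F^{\rho,H}$ for a reciprocal $H$.*

(iii) *For every reciprocal $H$ and every sequence $\omega_n\to\infty$, there are $R_n$ with LSD $F^{\rho,H}$ such that $\lambda_{\min}(R_n)\ge1/(n\omega_n)$ and $\|R_n\|\le\omega_n$ for large $n$.*

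(iv) *The conclusion of* (i) *can fail when $\lambda_{\min}(R_n)\sim2/n$, and that of* (ii) *can fail when $\lambda_{\min}(R_n)\sim3/n^2$. In both examples the LSD exists and $\|R_n\|\le3$.*

**Example 1.** The matrices in (iv) are direct sums of copies of the $2m\times2m$ matrix with entries
$$
b_{kl}=\Big(\sum_{h=0}^{m-1}n^{-h}\Big)^{-1}\sum_{h=0}^{m-1}n^{-h}\cos\frac{(2h+1)\pi(k-l)}{2m},
$$
for $m=2$ and $m=3$, respectively. An identity block of size less than $2m$ fills the remaining coordinates.

## 3. Collapse of the Spectrum

A reciprocal law balances small values against large ones. Outside the range of Theorem 2(ii), this balance can be lost completely.

Let $\zeta$ be a standard circular complex Gaussian variable. For $0\le s<\infty$, let $H^{(s)}$ be the law of $|1+s\zeta|^{-1}$, and put $H^{(\infty)}=\delta_0$.

**Theorem 3.** *Under Assumptions 1–3, the following hold.*

(i) *For every $s\in[0,\infty]$ and every sequence $\omega_n\to\infty$, there are $R_n$ with LSD $F^{\rho,H^{(s)}}$ such that $\lambda_{\min}(R_n)\ge n^{-\omega_n}$ and $\|R_n\|\le\omega_n$ for large $n$. In particular, the LSD can be $\delta_0$.*

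(ii) *Suppose that the LSD is $F^{\rho,H}$. If $\limsup n^k\lambda_{\min}(R_n)=\infty$ for an integer $k\ge1$, then $H(\{0\})\le1-1/k$. If $b=\liminf\|R_n\|<\infty$, then $H([1,\infty))\ge1/(2b)$.*

By (ii), collapse forces
$$
\|R_n\|\to\infty\qquad\text{and}\qquad \frac{\log(1/\lambda_{\min}(R_n))}{\log n}\to\infty .
$$
By (i), both divergences can be arbitrarily slow.

For Gaussian data there is no corresponding escape to infinity.

**Theorem 4.** *Suppose that Assumptions 1–3 hold and the data are Gaussian. There are constants $c_\rho>0$ and $C_\rho<\infty$, depending only on $\rho$, such that*
$$
\liminf_{n\to\infty}\ \inf_R\ \mathrm EF_n([0,C_\rho])\ge c_\rho ,
$$
*where the infimum is over all nonsingular $p\times p$ correlation matrices. For $\rho<2$, one may take $c_\rho=1/10$.*

## 4. Statistical Consequences

The spectrum of $R_0^{-1}\widehat R_n$ is used to test the hypothesis $R=R_0$. The next two examples, both with Gaussian data, show why it cannot be interpreted without reference to $R_0$.

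**Example 2.** Let $R_0$ consist of $2\times2$ blocks with correlation $\tau\in(0,1)$, while the true blocks have correlation $-\tau$. Put $a=(1+\tau)/(1-\tau)$. By Theorem 2.1 of Chen, Zheng and Zou (2024), the LSD of $R_0^{-1}\widehat R_n$ is $F^{\rho,H}$ with $H=(\delta_a+\delta_{1/a})/2$. By Theorem 2(iii), the same LSD occurs for another sequence $R_0$ under a *true* hypothesis.

**Example 3.** Take $\rho$ very small. With probability tending to one, $v^TS_nv/v^T\Sigma v$ is close to one for every $v\ne0$. Yet, for the collapsing populations of Theorem 3, there is a random subspace of dimension $p-o_P(p)$ on which $v^T\widehat R_nv/v^TRv$ is uniformly $o_P(1)$.

## 5. Conclusion and Discussion

For arbitrary $R$, any LSD of $R^{-1}\widehat R_n$ keeps the form $F^{\rho,H}$. The law $H$ is forced to be $\delta_1$ when $\lambda_{\min}(R)\gg n^{-1}$. It ranges over exactly the reciprocal laws when $\lambda_{\min}(R)\gg n^{-2}$. It can be $\delta_0$ once every polynomial lower bound is dropped.

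We have not classified all limits for unrestricted $R$. Nor have we found the best constant in Theorem 4. For $\rho<1$ it lies in $[1/10,1/2]$, where the upper bound follows from Theorem 2(iii) with $H=(\delta_a+\delta_{1/a})/2$ and $a$ large.

## Supplementary Material

### S1. Preliminaries

For a matrix $M$ with $p$ rows, let $\mu(M)$ be the ESD of $MM^*$. Let $d(F,G)$ be the Lévy distance between the images of $F$ and $G$ under $x\mapsto\sqrt x$. It metrizes weak convergence. Weyl's inequalities give
$$
d(\mu(M),\mu(M'))\le\varepsilon\quad\text{if } M-M'=M_1+M_2,\ \ \|M_1\|\le\varepsilon,\ \ \operatorname{rank}M_2\le\varepsilon p. \tag{S1}
$$
This applies, in particular, if $\|M-M'\|_F^2\le\varepsilon^3p$. For random laws we use the bound $d(\mathrm EF,\mathrm EG)\le\varepsilon+P(d(F,G)>\varepsilon)$.

Each coordinate of $R^{1/2}x_1$ has variance one and fourth moment at most $3+|\beta|$. Hence $\mathrm E(D_{kk}-1)^2\le C/n$, uniformly in $R$. By Cauchy–Schwarz, two independent copies of a coordinate differ with probability bounded away from zero. Thus $P(\min_kD_{kk}=0)\le pe^{-cn}$, and we may replace any vanishing $D_{kk}$ by one.

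### S2. Proof of Theorem 1

Write $W=ZZ^T$, where $Z$ is the centered data matrix divided by $\sqrt{n-1}$. Then $\|Z\|\le1+\sqrt\rho+o_P(1)$ (Yin, Bai and Krishnaiah (1988)). Put $\Psi H=F^{\rho,H}$. Silverstein's theorem says that $\mu(C_nZ)\to\Psi H$ whenever $C_n\succeq0$ is nonrandom and $\mu(C_n)\to H$.

**Step 1: properties of $\Psi$.** Taking diagonal $C_n$ shows that $\Psi$ preserves stochastic order and commutes with dilations. By (S1), it also shows that $d(\Psi H,\Psi H')\le(1+\sqrt\rho)\varepsilon$ whenever $H$ and $H'$ can be coupled so that their square roots differ by at most $\varepsilon$ with probability at least $1-\varepsilon$. So $\Psi$ is continuous.

By (2.1), $\Psi H$ determines $\int(1+tw)^{-1}dH(t)$ for $w$ in an open set, so $\Psi$ is injective. In particular, $\Psi((1-\varepsilon)\delta_0+\varepsilon\delta_1)\neq\delta_0$. Hence for each $\varepsilon>0$ there is $\kappa>0$ such that, for all $L$,
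$$
H([L^2,\infty))\ge\varepsilon\quad\Longrightarrow\quad\Psi H([\kappa L^2,\infty))\ge\kappa. \tag{S2}
$$
Preimages of tight sets are therefore tight, and $\Psi$ is a homeomorphism onto a closed set of laws.

**Step 2: a uniform limit theorem.** Fix $L$. For $a\in\mathbb R^p$, let
$$
A(a)=R^{-1/2}\operatorname{diag}(a)R^{1/2},\qquad C(a)=\min\{(A(a)^TA(a))^{1/2},L\},
$$
where the minimum is applied to eigenvalues. We claim that
$$
\sup_{a\in\mathbb R^p}d\big(\mu(C(a)Z),\Psi\mu(C(a))\big)\to0\quad\text{in probability}. \tag{S3}
$$
Truncating and restandardizing the entries changes the data by an arbitrarily small amount in mean square. Centering has rank one. By (S1) and $\|C(a)\|\le L$, we may therefore assume that $Z=X/\sqrt n$, where $X$ has bounded, standardized i.i.d. entries.

First let $0\preceq C\preceq LI$ be nonrandom. For $t\ge0$, the function
$$
\Phi_t(X)=\int(\sqrt x-t)_+\,d\mu(CZ)(x)
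$$
is convex, being a maximum of shifted and scaled Ky Fan norms. It is $L/\sqrt{pn}$-Lipschitz in the Frobenius norm. Talagrand's (1996) inequality for convex Lipschitz functions of independent bounded variables, used as in Guionnet and Zeitouni (2000), gives
$$
P(|\Phi_t-\operatorname{med}\Phi_t|>u)\le4e^{-cu^2pn}.
$$
The quotient $(\Phi_t-\Phi_{t+\varepsilon})/\varepsilon$ is the integral of a bounded continuous function. By Silverstein's theorem, continuity of $\Psi$ and a subsequence argument, it differs by $o_P(1)$, uniformly in $C$, from the corresponding integral against $\Psi\mu(C)$. Apply this to the finitely many $t\in\varepsilon\mathbb Z\cap[0,L(1+\sqrt\rho)+\varepsilon]$. For large $n$, uniformly in $C$,
$$
P\big(d(\mu(CZ),\Psi\mu(C))>2\varepsilon\big)\le e^{-c'p^2}. \tag{S4}
$$

Next we cover the family $\{C(a)\}$. The entries of $(I+A(a)^TA(a))^{-1}$ lie in $[-1,1]$. They have the form $P_{ij}(a)/P_0(a)$, where $P_0>0$ and all the polynomials have degree at most $2p$. The signs of the $O(p^3/\delta)$ polynomials
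$$
P_{ij}-(l\delta/p)P_0,\qquad l\in\mathbb Z,\quad |l|\le p/\delta+1,
$$
determine this matrix within $\delta$ in operator norm. Any $N\ge p$ real polynomials of degree at most $k$ in $p$ variables realize at most $(C_0kN/p)^p$ sign patterns, where $C_0$ is absolute (Warren (1968); Pollack and Roy (1993)). Here this bound is $\exp\{O(p\log p)\}$, whatever $R$ is.

Finally, $C(a)=\psi((I+A(a)^TA(a))^{-1})$, where $\psi(u)=\min\{\sqrt{1/u-1},L\}$ is continuous on $[0,1]$. Polynomial approximation shows that $\psi$ is uniformly continuous in operator norm, independently of $p$. So $\{C(a)\}$ has a nonrandom $\varepsilon$-net of size $\exp\{O(p\log p)\}$. A union bound in (S4), together with (S1), Step 1 and the bound on $\|Z\|$, proves (S3).

**Step 3: removing $L$.** Take $a$ to be the diagonal of $D^{-1/2}$, and put $h_L=H_n([L^2,\infty))$. Truncation at $L$ has rank at most $ph_L$, so
$$
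d(F_n,\Psi H_n)\le(2+\sqrt\rho)h_L+o_P(1). \tag{S5}
$$
If $H_n\to H$, this gives $F_n\to\Psi H$.

Conversely, suppose that $F_n\to F$. The law $F_n$ stochastically dominates $\mu(C(a)Z)$. By (S2) and (S3), $h_L\ge\varepsilon$ implies $F_n([\kappa L^2/4,\infty))\ge\kappa/2$, outside an event of vanishing probability. Thus $P(h_L\ge\varepsilon)\to0$ for large $L$, and (S5) gives $\Psi H_n\to F$. Step 1 completes the proof. ∎

### S3. Proofs of Theorem 2(i), 2(ii) and Theorem 3(ii)

Let $L_n\to\infty$ with $L_n=o(\sqrt n)$. Form $\widetilde D$ by replacing with one each $D_{jj}$ for which $|D_{jj}-1|>L_n/\sqrt n$. Only $o_P(p)$ entries change. The corresponding matrix $\widetilde A$ therefore satisfies $d(H_n,\mu(\widetilde A))\to0$ in probability.

Put $M=\widetilde A-I$ and $E=\widetilde D^{-1/2}-I$. Since $M^k=R^{-1/2}E^kR^{1/2}$ and $R$ has unit diagonal, for large $n$ we have
$$
\|M^k\|_F^2\le\frac{\operatorname{tr}E^{2k}}{\lambda_{\min}(R)}\le\frac{pL_n^{2k}}{n^k\lambda_{\min}(R)}.
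$$
If $n^k\lambda_{\min}(R)\to\infty$, a sufficiently slow choice of $L_n$ gives
$$
\|M^k\|_F^2=o(p). \tag{S6}
$$

**Theorem 2(i).** For $k=1$, (S1) and (S6) give $H_n\to\delta_1$.

**Theorem 2(ii).** Take $k=2$ and fix $\eta>0$. Let $P$ project orthogonally onto the left singular vectors of $M$ whose singular values exceed $\eta$. Then $P=MB$ for some $B$ with $\|B\|\le1/\eta$. The matrix $N=PM(I-P)$ satisfies $N^2=0$, and
$$
M-N=(I-P)M+PM^2B.
$$
The first term has norm at most $\eta$. The second has squared Frobenius norm $o(p)$. Hence $d(H_n,\mu(I+N))\le\eta+o_P(1)$.

Since $N^2=0$, its singular value decomposition makes $I+N$ orthogonally similar to a direct sum of an identity matrix and blocks $\left(\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right)$. The squared singular values of such a block are $a$ and $1/a$, where
$$
a+1/a=2+t^2. \tag{S7}
$$
So the limit $H$ from Theorem 1 is a weak limit of reciprocal laws. Inversion is continuous on $[0,\infty]$, and $H$ has no mass at infinity. Thus $H$ is reciprocal.

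**Theorem 3(ii).** Pass to a subsequence on which (S6) holds. Choose $\eta>0$ with $(1+\eta)^k\le3/2$, and put $h=H([\eta^2,\infty))$. We have $|\widetilde Av|\le\eta|v|$ on a subspace $V$ of codimension at most $(h+o_P(1))p$. The conditions $\widetilde A^jv\in V$ for $0\le j<k$ define a subspace of codimension at most $(kh+o_P(1))p$. On it,
$$
|M^kv|\ge\{2-(1+\eta)^k\}|v|\ge|v|/2.
$$
Now (S6) forces $kh\ge1$.

For the second assertion, pass to a subsequence on which $\|R\|\to b$. Then $\|\widetilde D^{-1/2}R\widetilde D^{-1/2}-R\|\to0$. Since $\operatorname{tr}R=p$, at least $p/(2\|R\|)$ eigenvalues of $R$ are at least $1/2$. On the span of their eigenvectors,
$$
v^T\widetilde D^{-1/2}R\widetilde D^{-1/2}v\ge(1-o(1))\,v^TRv.
$$
The min–max principle gives $H([1,\infty))\ge1/(2b)$. ∎

### S4. Constructing populations from blocks

In this section and in Sections S5 and S6, $W$ is the sample covariance matrix of the standardized data in a fixed dimension $q$. Thus $\sqrt n(W-I)$ has a centered Gaussian limit. For a $q\times q$ correlation matrix $B$, put
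$$
D(B)=\operatorname{diag}(B^{1/2}WB^{1/2})=I+\operatorname{diag}(B^{1/2}(W-I)B^{1/2}). \tag{S8}
$$
If $B$ is nonsingular, put $h_n(B)=\mu(B^{-1/2}D(B)^{-1/2}B^{1/2})$.

Call a law $H$ *$(\varepsilon,k)$-attainable* if there are correlation matrices $B_n$ of a fixed size such that
$$
\liminf_n n^k\lambda_{\min}(B_n)>0,\qquad\limsup_n d(\mathrm Eh_n(B_n),H)\le\varepsilon.
$$
By taking direct sums, finite mixtures with rational weights of $(\varepsilon,k)$-attainable laws are $(\varepsilon,k)$-attainable.

**Lemma 1.** *Suppose that, for every $j$, $H$ is $(1/j,k_j)$-attainable for some $k_j$. Let $\omega_n\to\infty$. There are $R_n$ with LSD $F^{\rho,H}$ such that $\|R_n\|\le\omega_n$ and $\lambda_{\min}(R_n)\ge n^{-\omega_n}$ for large $n$. If every $k_j=1$, one can achieve $\lambda_{\min}(R_n)\ge1/(n\omega_n)$.*

*Proof.* Let the $j$th sequence of blocks have size $q_j$. Take the direct sum of $\lfloor p/q_j\rfloor$ copies of its $n$th member, completed by an identity block. For fixed $j$, the eigenvalue bounds and the inequality $d(\mathrm Eh_n,H)\le2/j$ hold for all large $n$. They continue to hold, with $q_j=o(p)$, if $j=j(n)\to\infty$ slowly enough.

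Up to vanishing mass, $H_n$ is then an average of a diverging number of independent copies of $h_n$. Chebyshev's inequality gives $H_n\to H$ in probability. Apply Theorem 1. ∎

The next lemma lets us choose the sample variances and the conjugating matrix separately.

**Lemma 2.** *Let $B_0$ be a $q\times q$ correlation matrix of rank $r$. Let $G_n$ be real invertible matrices with $\|G_n\|\|G_n^{-1}\|=O(n^{k/2})$, where $k\ge1$. If $G_nD(B_0)^{-1/2}G_n^{-1}\to Y$ in distribution, then $\mathrm E\mu(Y)$ is $(3r/q,\,2k-1)$-attainable.*

*Proof.* Scale $G_n$ so that $K_n=(G_n^TG_n)^{-1}$ has norm one. For a small constant $\eta>0$, put $\eta_n=\eta n^{1-k}$. Let $B_n$ be the correlation matrix obtained by normalizing the diagonal of $B_0+\eta_nK_n$. Then $\lambda_{\min}(B_n)\ge c\eta n^{1-2k}$, and
$$
\|B_n^{1/2}-B_0^{1/2}\|\le\|B_n-B_0\|^{1/2}\le C\eta_n^{1/2}.
$$
Write $D=D(B_n)$. By (S8), on the event $\|W-I\|\le1/2$,
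$$
\|G_n(D^{-1/2}-D(B_0)^{-1/2})G_n^{-1}\|\le C\eta^{1/2}\sqrt n\,\|W-I\|, \tag{S9}
$$
where $C$ does not depend on $\eta$.

The number $q\,h_n(B_n)([0,x])$ counts the nonpositive eigenvalues of $D^{-1/2}B_nD^{-1/2}-xB_n$. A diagonal congruence replaces $B_n$ by $B_0+\eta_nK_n$ without changing this count. Deleting $B_0$ then changes the count by at most $2r$. The resulting count is $q\,\mu(G_nD^{-1/2}G_n^{-1})([0,x])$. Therefore
$$
d\big(h_n(B_n),\mu(G_nD^{-1/2}G_n^{-1})\big)\le2r/q.
$$
Since $\sqrt n\|W-I\|$ is tight, (S9) finishes the proof when $\eta$ is small. ∎

### S5. Proof of Theorem 2(iii)

Rational mixtures of the laws $(\delta_a+\delta_{1/a})/2$, $a>1$, are dense among reciprocal laws. By Lemma 1, it suffices to show that each of these two-point laws is $(\varepsilon,1)$-attainable for every $\varepsilon>0$. Let $t>0$ correspond to $a$ in (S7).

Index the coordinates by $u\in\{-1,1\}^m$, so that $q=2^m$. Let $E_j=\operatorname{diag}(u_j)$, and let $P_j$ be the permutation matrix that flips $u_j$. The matrices $\Gamma_j=E_1\cdots E_{j-1}P_j$ are symmetric anticommuting involutions. This is the Jordan–Wigner construction, and their sum is the signed hypercube matrix used by Huang (2019). It follows that
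$$
\Pi=\tfrac12\Big(I+m^{-1/2}\sum_j\Gamma_j\Big)
$$
is an orthogonal projection of rank $q/2$.

For $\gamma\in\mathbb R^m$ and $\Xi=\sum_j\gamma_jE_j$, we have
$$
\Xi\Pi-\Pi\Xi=m^{-1/2}\sum_j\gamma_jE_j\Gamma_j.
$$
The matrices $E_j\Gamma_j$ are antisymmetric, anticommute, and square to $-I$. So this commutator is $|\gamma|/\sqrt m$ times an orthogonal matrix. Multiplying it on the right by $\Pi$, we see that
$$
(I-\Pi)\Xi\Pi\ \text{ has square zero and } q/2 \text{ singular values equal to }|\gamma|/\sqrt m. \tag{S10}
$$

We now make the sample variances produce such a $\Xi$. For $\theta>0$, let $V$ have rows $v_u^T=(1,\theta u^T)/\sqrt{1+m\theta^2}$, and let $U$ have rows $q^{-1/2}(1,u^T)$. The columns of $U$ are orthonormal. The correlation matrix $B_0=VV^T$ has rank $m+1$, and $B_0^{1/2}=VU^T$.

Let $\mathcal G=(g_{jl})_{j,l=0}^m$ be the Gaussian limit of $\sqrt n(U^TWU-I)$, and put $\gamma_j=g_{0j}$. For $j,l\ge1$,
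$$
\operatorname{Cov}(\gamma_j,\gamma_l)=\delta_{jl}+\beta\sum_uU_{u0}^2U_{uj}U_{ul}=(1+\beta/q)\delta_{jl}.
$$
Moreover, $\sqrt n(D(B_0)-I)$ converges in distribution to
$$
\Xi_\theta=\operatorname{diag}(v_u^T\mathcal Gv_u)=g_{00}I+2\theta\Xi+O(\theta^2\|\mathcal G\|).
$$

Take $G_n=\Pi+(t\sqrt n/\theta)(I-\Pi)$. Expanding the inverse square root gives
$$
G_nD(B_0)^{-1/2}G_n^{-1}\to Y_\theta=I-\frac t{2\theta}(I-\Pi)\Xi_\theta\Pi
$$
in distribution. By Lemma 2, $\mathrm E\mu(Y_\theta)$ is $(3(m+1)2^{-m},1)$-attainable.

As $\theta\to0$, $Y_\theta\to I-t(I-\Pi)\Xi\Pi$. As $m\to\infty$, $|\gamma|^2/m\to1$ in probability. By (S7) and (S10), $\mathrm E\mu(Y_\theta)$ tends to $(\delta_a+\delta_{1/a})/2$ in this iterated limit. ∎

### S6. A construction on the circle, and proof of Theorem 2(iv)

Let $q=2m\ge4$. For $j\in\{\pm\frac12,\dots,\pm(m-\frac12)\}$, put
$$
f_j=q^{-1/2}(e^{2\pi\mathrm ijk/q})_{k=0}^{q-1},\qquad\Omega=\operatorname{diag}(e^{2\pi\mathrm ik/q})_{k=0}^{q-1}.
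$$
The $f_j$ form an orthonormal basis, with $\bar f_j=f_{-j}$. Also $\Omega f_j=f_{j+1}$, where $f_{m+1/2}=f_{-(m-1/2)}$.

For weights $w_j=w_{-j}\ge0$ with $\sum_j w_j^2=1$, the matrix $B=q\sum_jw_j^2f_jf_j^*$ is a real correlation matrix. By (S8),
$$
D(B)=I+n^{-1/2}\sum_{j,l}w_jw_l\,g^{(n)}_{jl}\,\Omega^{j-l},\qquad g^{(n)}_{jl}=\sqrt n\,f_j^*(W-I)f_l. \tag{S11}
$$
The coefficients $g^{(n)}_{jl}$ have a joint centered Gaussian limit. The variable $\xi=(f_{-1/2}^Tx_1)^2$ satisfies $\mathrm E\xi=\mathrm E\xi^2=0$ and $\mathrm E|\xi|^2=2+\beta/q>0$. Hence $g^{(n)}_{1/2,-1/2}/2\to\sigma\zeta$ in distribution, for some $\sigma>0$.

Write matrices in block form with respect to the positive and the negative indices, each ordered by increasing $|j|$. Let $J$ be the $m\times m$ lower shift matrix. Define the real matrix $\Lambda_n$ by $\Lambda_nf_j=n^{|j|/2}f_j$. For each integer $h\ge1$,
$$
n^{-h/2}\Lambda_n\Omega^h\Lambda_n^{-1}\to J^h\oplus0,\qquad n^{-h/2}\Lambda_n\Omega^{-h}\Lambda_n^{-1}\to0\oplus J^h. \tag{S12}
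$$
For $h=1$, only the steps that increase $|j|$ survive in the limit. The other cases follow by taking powers.

For nilpotent $N$, the powers $(I+N)^{\pm1/2}$ are defined by the finite binomial series. The principal inverse square root is continuous at $I+N$.

**Lemma 3.** *If a complex $m\times m$ matrix $T$ is similar to $J$, then $\mathrm E\mu((I+\zeta T)^{-1/2})$ is $(3/m,\,2m-3)$-attainable.*

*Proof.* Take $w_{\pm1/2}=2^{-1/2}$ and all other weights zero. This gives a correlation matrix $B_0$ of rank two. Choose $P$ with $P(\sigma J)P^{-1}=T$, and put $G_n=(P\oplus\bar P)\Lambda_n$. This operator commutes with complex conjugation, so it is real in the standard basis. Its condition number is $O(n^{(m-1)/2})$.

By (S11) and (S12), $G_nD(B_0)G_n^{-1}\to(I+\zeta T)\oplus(I+\bar\zeta\bar T)$ in distribution. Take inverse square roots and apply Lemma 2. ∎

*Proof of Theorem 2(iv).* Example 1 corresponds to $w_j=\kappa_nn^{-(|j|-1/2)/2}$, where $\kappa_n^2\uparrow1/2$. Thus $\|B\|\le m$ and $\lambda_{\min}(B)\sim mn^{1-m}$, and $B^{-1/2}$ is a multiple of $\Lambda_n$.

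In (S11), we have $n^{-1/2}w_jw_l=\kappa_n^2n^{-(|j|+|l|)/2}$. By (S12), only terms in which $j$ and $l$ have opposite signs can survive conjugation by $\Lambda_n$. For $m\le3$ this gives
$$
B^{-1/2}D(B)B^{1/2}\to(I+N)\oplus(I+\bar N),\qquad N=\sigma\zeta J+\zeta'J^2,
$$
in distribution, with $(\zeta,\zeta')$ jointly centered Gaussian. Averaging over the independent blocks, $H_n\to H=\mathrm E\mu((I+N)^{-1/2})$.

For $m=2$, we have $\int x\,dH=1+\sigma^2/8$, so $H\ne\delta_1$. For $m=3$,
$$
(I+N)^{-1/2}=I-\tfrac12N+\tfrac38N^2,\qquad(I+N)^{1/2}=I+\tfrac12N-\tfrac18N^2.
$$
The traces of $N$ and $N^2$ vanish, as do odd Gaussian moments. Therefore
$$
\int(x-x^{-1})\,dH(x)=\frac13\cdot\frac{9-1}{64}\,\mathrm E\|N^2\|_F^2=\frac{\sigma^4}{12}>0.
$$
So $H$ is not reciprocal. Theorem 1 gives both conclusions. ∎

### S7. Proof of Theorem 3(i)

We seek a nilpotent $T$ for which $(I+zT)^{1/2}$ has approximately the singular value distribution that it would have if $T/s$ were unitary with uniform spectrum. A covering map achieves this for finitely many $z$. The following lemma handles all nearby $z$, with an error that does not depend on the dimension.

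**Lemma 4.** *Let $B$ be an $m\times m$ matrix with $\|B\|\le1$ whose only eigenvalue is $1/c$, where $c>1$. Let $0<\delta<1/(2c^2)$. There is a subspace of codimension at most $2m\log c/\log(1/(2\delta))$ on which*
$$
|B^{-k}v|\le\delta^{-k/2}|v|\qquad\text{for all }k\ge1.
$$

*Proof.* The series $Q=\sum_{k\ge0}\delta^k(B^{-k})^*B^{-k}$ converges, and $Q-I=\delta(B^{-1})^*QB^{-1}$. Taking determinants gives
$$
\det(I-Q^{-1})=(\delta c^2)^m.
$$
Since $\|B\|\le1$, we have $Q\succeq(1-\delta)^{-1}I$. So every eigenvalue of $I-Q^{-1}$ is at least $\delta$. If $\nu$ eigenvalues of $Q$ exceed $2$, then
$$
2^{-\nu}\delta^{m-\nu}\le(\delta c^2)^m,
$$
which is the stated bound on $\nu$. On the span of the other eigenvectors, $\delta^k|B^{-k}v|^2\le v^*(Q-I)v\le|v|^2$. ∎

**Lemma 5.** *Let $0<s<\infty$ and $\varepsilon>0$. For all large $m$, there is an $m\times m$ matrix $T$, similar to $J$, such that $\mathrm E\mu((I+\zeta T)^{1/2})$ is within $d$-distance $\varepsilon$ of the law of $|1+s\zeta|$.*

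*Proof.* Choose $L$ with $P(|\zeta|>L)\le\varepsilon/2$, and put $c=1+Ls$. For small $\delta>0$, let $\mathcal Z$ be a finite $\delta$-net in the disc $|z|\le L$. The domain
$$
\mathcal O=\{t\in\mathbb C:\ |t|<s,\ \ 1+zt\ne0\text{ for all }z\in\mathcal Z\}
$$
is a disc with finitely many punctures, and it contains $0$. Let $\phi$ be a holomorphic universal covering map from the unit disc onto $\mathcal O$, with $\phi(0)=0$.

It is classical that $\phi/s$ is an inner function, and we recall why. Radial limits of $\phi$ exist almost everywhere. None lies in $\mathcal O$, since the end of that radius would then lie in one sheet of the covering and converge to an interior point. By the Riesz uniqueness theorem, the limit is a puncture only on a null set. Thus $|\phi|=s$ almost everywhere on the circle. Every positive power of $\phi$ has mean zero there, so the boundary values of $\phi$ are uniformly distributed on $|t|=s$.

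Put $T=\phi(J)$. Since $\phi(0)=0$ and $\phi'(0)\ne0$, the matrix $T$ is similar to $J$. For bounded holomorphic $f$, the matrix $f(J)$ is the $m\times m$ Toeplitz matrix with symbol $f$, so $\|f(J)\|\le\sup|f|$. In particular, $\|T\|\le s$. The theorem of Parter (1986) and Avram (1988) states that, for a bounded symbol $f$, the singular values of its Toeplitz matrices are asymptotically distributed as $|f(e^{\mathrm i\vartheta})|$, with $\vartheta$ uniform.

Let $\nu_z$ be the law of $|1+zse^{\mathrm i\vartheta}|$. For $z\in\mathcal Z$, the function $1+z\phi$ has no zeros. It therefore has a bounded holomorphic square root equal to one at the origin. Consequently,
$$
\|(I+zT)^{1/2}\|\le\sqrt c,\qquad\mu((I+zT)^{1/2})\to\nu_z\quad(m\to\infty),\qquad z\in\mathcal Z. \tag{S13}
$$

Now let $|w|\le L$, and choose $z\in\mathcal Z$ with $|w-z|\le\delta$. Since $T$ is nilpotent, we have the finite expansion
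$$
(I+wT)^{1/2}=(I+zT)^{1/2}\sum_{k\ge0}\binom{1/2}k(w-z)^kT^k(I+zT)^{-k}.
$$
Apply Lemma 4 to $B=(I+zT)/c$. On the resulting subspace,
$$
\big|\{(I+wT)^{1/2}-(I+zT)^{1/2}\}v\big|\le\sqrt c\sum_{k\ge1}(s\sqrt\delta)^k|v|\le2s\sqrt{c\delta}\,|v|,
$$
provided that $s\sqrt\delta\le1/2$. Also $d(\nu_z,\nu_w)\le\sqrt{s\delta}$. By (S1) and (S13),
$$
\limsup_{m\to\infty}\sup_{|w|\le L}d\big(\mu((I+wT)^{1/2}),\nu_w\big)\le\frac{2\log c}{\log(1/(2\delta))}+2s\sqrt{c\delta}+\sqrt{s\delta}.
$$
The constant $c$ does not depend on $\delta$, so the right side is below $\varepsilon/2$ for small $\delta$. Average over $w=\zeta$. By rotation invariance, $\mathrm E\nu_\zeta$ is the law of $|1+s\zeta|$. ∎

*Proof of Theorem 3(i).* The law $\mu(M^{-1})$ is the image of $\mu(M)$ under inversion, and $|1+s\zeta|$ has no atom at zero. For $0<s<\infty$, Lemma 5 therefore yields matrices $T_j$, similar to shifts of sizes $m_j\to\infty$, such that
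$$
\mathrm E\mu((I+\zeta T_j)^{-1/2})\to H^{(s)}.
$$
By Lemma 3, for every $\varepsilon>0$ the law $H^{(s)}$ is $(\varepsilon,k)$-attainable for some $k$. This property passes to the weak limits $H^{(0)}$ and $H^{(\infty)}$. Apply Lemma 1, and note that $F^{\rho,\delta_0}=\delta_0$. ∎

### S8. Proof of Theorem 4

Here $W$ is again $p\times p$. The map
$$
\mathcal L(X)=R^{-1/2}\operatorname{diag}(R^{1/2}XR^{1/2})R^{1/2}
$$
is linear, with $\mathcal L(I)=I$ and $\mathcal L(W)=A^{-2}$. For a constant $K$ to be chosen, put $h(W)=H_n([0,K])$. We have $|A^{-1}v|\le K^{-1/2}|v|$ on a subspace of codimension $ph(W)$. Applying this twice,
$$
|\mathcal L(W)v|\le|v|/K\quad\text{on a subspace of codimension at most }2ph(W). \tag{S14}
$$
We will express a multiple of $I$ exactly as a combination of boundedly many coupled copies of $W$.

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $W$, with average $\bar\lambda$. The M–P law is not a point mass. Hence there are positive constants $b,g,\theta$, depending only on $\rho$, such that the following event $\mathcal E$ has probability tending to one:

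- $\|W\|\le b$ and $\bar\lambda\ge1/2$;
- there are $\ell=\lfloor\theta p\rfloor$ disjoint pairs of eigenvalues, each with gap at least $g$.

If $\rho<2$, every atom of the M–P law has mass less than $1/2$. For small $g$, with probability tending to one, every interval of length $g$ then contains fewer than $p/2$ eigenvalues. Pairing the $i$th ordered eigenvalue with the $(i+\lceil p/2\rceil)$th allows $\theta=1/2$.

Work on $\mathcal E$. We use a telescoping device familiar from the study of trace-zero matrices. Order the eigenvalues so that the partial sums $t_i=\sum_{j\le i}(\lambda_j-\bar\lambda)$ satisfy $|t_i|\le b$. This is achieved by always choosing a next term whose sign is opposite to that of a nonzero current sum. With $\Delta_0=\operatorname{diag}(\lambda_i)$,
$$
\Delta_0-\bar\lambda I=\sum_{i=1}^{p-1}t_i(e_ie_i^T-e_{i+1}e_{i+1}^T).
$$
Divide the indices into $M$ groups, each consisting of at most $\ell$ indices of the same parity. The number $M$ can be chosen to depend only on $\rho$, and $M=2$ suffices if $\theta=1/2$. Each group contributes a direct sum of blocks $\operatorname{diag}(t,-t)$ and a zero matrix.

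Within one group, assign to each block a different pair $\lambda,\lambda'$ with gap at least $g$. Put $u=gt/(2b)$, and choose $w\ge0$ with $u^2+w^2=(\lambda-\lambda')^2/4$. The two matrices
$$
\frac{\lambda+\lambda'}2I_2+\begin{pmatrix}\pm u&w\\w&\mp u\end{pmatrix}
$$
both have eigenvalues $\lambda,\lambda'$, and they differ by $(g/b)\operatorname{diag}(t,-t)$. Put the unused eigenvalues in the remaining diagonal positions, in the same order for both signs. Doing this for each group produces symmetric matrices $\Delta_1,\dots,\Delta_{2M}$, all with the spectrum of $\Delta_0$, such that
$$
\bar\lambda I=\Delta_0-\frac bg\sum_{j=1}^M(\Delta_{2j-1}-\Delta_{2j}). \tag{S15}
$$

Let $O$ be an independent Haar orthogonal matrix, and put $W_j=O\Delta_jO^T$. Given the eigenvalues, each $W_j$ has the conditional distribution of $W$, by Gaussian orthogonal invariance. The identity (S15) also holds for the $W_j$.

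Take $K=3(1+2Mb/g)$. If $2\sum_{j=0}^{2M}h(W_j)<1$, the subspaces in (S14) have a common unit vector. Applying $\mathcal L$ to the identity and evaluating at this vector gives $1/2\le\bar\lambda\le1/3$, a contradiction. Hence $\sum_jh(W_j)\ge1/2$ on $\mathcal E$, and
$$
\mathrm E[h(W)\mathbf 1_{\mathcal E}]\ge\frac{P(\mathcal E)}{4M+2}.
$$
On $\mathcal E$ we have $AWA^T\preceq bAA^T$, so $F_n([0,bK])\ge h(W)$. Neither $\mathcal E$ nor the constants depend on $R$. The theorem follows with $C_\rho=bK$ and $c_\rho=1/(4M+2)$. ∎
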